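# The exact logarithmic regret of trust-aware multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trust-aware multi-armed bandit (MAB) of Cai and Zhang, recommending an arm outside a hidden trust set makes every later recommendation less likely to be followed. The standard amount of exploration then costs order $\log^2 H$ over $H$ rounds. We show that logarithmic regret is possible and determine its optimal constant on every instance with Bernoulli rewards and a stationary own policy. The constant is given by an integer program, and distrusted arms need only a bounded number of recommendations. If there are $m\ge4$ such arms and the implementer never chooses them herself, the optimal number is $2m-1$ each, whatever their means. We give one anytime algorithm with logarithmic regret on all instances. For such an implementer, it is within a factor $1+\varepsilon$ of optimal whenever its first recommendation is trusted. In contrast with classical bandits, no single policy attains the optimal constant on all instances.

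**Keywords:** multi-armed bandit, human trust, instance-dependent regret, asymptotic optimality

## 1 Introduction

Bandit algorithms often advise a person who is free to ignore the advice. Cai and Zhang (2024) proposed a model of this situation. A *policy-maker* recommends arms, and an *implementer* follows each recommendation with probability equal to her trust. Trust is the smoothed fraction of past recommendations that fell in a hidden *trust set*, which contains an optimal arm. For $K$ arms, they proved a regret upper bound $O(\sqrt{KH\log H}+K^4\log^2H)$ and a minimax lower bound $\Omega(\sqrt{KH})$. For long horizons, the worst-case rate is therefore essentially the classical one.

Worst-case rates hide what trust does on a fixed instance. One recommendation of a distrusted arm raises the probability of a refusal in each later round $h$ by $1/(h+1)$. If made early, it causes about $\log H$ refusals, so the usual $\log H$ exploratory recommendations cause about $\log^2H$.

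These refusals are also evidence. They keep confirming that the arm is distrusted, and hence dispensable, long after it was last recommended. Cost and evidence both grow like $\log H$, which is the scale of the Lai–Robbins bound. This leads to the following question:

> *How often must a policy-maker recommend an arm that the implementer distrusts, and what then replaces the Lai–Robbins constant?*

### 1.1 Contributions

We prove an instance-dependent lower bound in terms of an integer program (Theorem 1) and show that it is exact on every instance (Theorem 3). When the implementer's own policy uses only trusted arms, we solve the program in closed form (Proposition 1).

We also design an anytime algorithm that recommends distrusted arms a finite expected number of times over an infinite horizon (Theorem 2). It lowers the $\log^2H$ regret of the existing algorithm to $\log H$, and its constant is nearly optimal in the closed-form case. Some loss is necessary: outside degenerate cases, a policy with logarithmic regret everywhere is strictly suboptimal wherever a distrusted arm is present (Theorem 4).

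### 1.2 Related work

**Instance-dependent regret.** Lai and Robbins (1985) found the optimal constant for classical bandits, and KL-UCB attains it (Garivier and Cappé, 2011). For structured models, the constant is the value of a linear program over sampling rates (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2023). Hira et al. (2026) give a lower bound for Markovian bandits with hidden states. Programs over sampling rates do not describe the present model, where one action has unbounded cost and yields unbounded information.

Our lower bound builds on the Lai–Robbins change of measure. The idea of following a plan and starting a recovery phase after an anomaly appears in Lattimore and Szepesvári (2017).

**Trust and noncompliance.** The closest work is Cai and Zhang (2024), whose trust update is motivated by Guo and Yang (2021). We take from it the model and the idea of testing an arm by comparing compliance in two windows. Della Penna et al. (2016), Kallus (2018), and Stirn and Jebara (2018) study noncompliance without this trust dynamics. Degenne et al. (2018) study free observations, whose role resembles that of the implementer's own pulls. Our refusals carry information at a logarithmic rate for the same reason that new alleles do in Ewens (1972).

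### 1.3 Notation

We write $[K]=\{1,\dots,K\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, and $a_+=a\vee0$. The Bernoulli KL divergence is $\mathrm{kl}$. The symbols $c,C$ denote positive absolute constants that may change between lines, and subscripts indicate further dependence. For integers $u<v$, let

$$\lambda(u,v)=\sum_{h=u}^{v-1}\frac1{h+1},\qquad\text{so that}\qquad\log\frac{v+1}{u+1}\le\lambda(u,v)\le\log\frac vu .$$

### 1.4 Organization

Section 2 gives the model and Section 3 the results. Section 4 explains the arguments, Section 5 evaluates the constants, and Section 6 lists open problems. Complete proofs are in the appendices.

## 2 Problem formulation

**Trust-aware multi-armed bandit.** There are $K\ge2$ arms with independent Bernoulli rewards of means $r(k)\in(0,1)$. Put $r^\star=\max_kr(k)$, $\Delta_k=r^\star-r(k)$, and $I_k=\mathrm{kl}(r(k),r^\star)$.

**Decision implementation deviation.** In round $h$, the policy-maker recommends $a_h^{\mathsf{pm}}$ and the implementer draws $\chi_h\sim\mathsf{Bern}(t_h)$. If $\chi_h=1$, she pulls the recommended arm. If $\chi_h=0$, which we call a *refusal*, she pulls an independent draw from her own policy $p$, a distribution on $[K]$. The policy-maker observes $\chi_h$, the pulled arm, and its reward. Let $\Delta^{\mathsf{own}}=\sum_kp_k\Delta_k$.

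**Trust update mechanism.** Let $\mathcal T\subseteq[K]$ be the trust set, $\mathcal D=[K]\setminus\mathcal T$, and $m=|\mathcal D|$. Let $N_h(k)$ and $M_h(k)$ count the recommendations and the pulls of arm $k$ before round $h$. The update of Cai and Zhang is equivalent to

$$1-t_h=\frac{\beta_h}{h+1},\qquad \beta_h=1+\sum_{k\in\mathcal D}N_h(k).$$

We write $\alpha_h=h+1-\beta_h$ and $\beta_\infty=\lim_h\beta_h$, and keep their assumption.

**Assumption 1.** Some arm in $\mathcal T$ has mean $r^\star$.

An *instance* is a triple $\nu=(r,\mathcal T,p)$ satisfying Assumption 1. Several arms may be optimal.

*Remark 1.* The original model allows bounded rewards and a time-varying own policy. We specialize both in order to state an exact constant.

**Goal.** The regret is $\mathsf{Reg}_H(\pi,\nu)=\sum_k\Delta_k\,\mathbb E M_{H+1}(k)$. Policies may be randomized and may depend on $H$. A policy is *consistent* if its regret is $o(H^a)$ for every $a>0$ on every instance. It is *logarithmic* if its regret is $O(\log H)$ on every instance. For each $\nu$, we seek the smallest coefficient of $\log H$ that a consistent policy can achieve.

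## 3 Main results

### 3.1 An instance-dependent lower bound

Since $\beta_h$ never decreases, every policy satisfies

$$\mathsf{Reg}_H(\pi,\nu)\ge\Delta^{\mathsf{own}}\,\mathbb E[\beta_n]\,\lambda(n,H+1)\qquad\text{for all }n\le H.\tag{1}$$

The algorithm of Cai and Zhang starts by recommending every arm $60K^3\log H$ times. By (1), its regret is $\Omega(\log^2H)$ whenever $m\ge1$ and $\Delta^{\mathsf{own}}>0$.

To state what is unavoidable, define

$$\phi(b,d)=b\log\frac b{b-d}-d,\qquad0\le d<b .$$

This is the KL divergence between Poisson laws with means $b$ and $b-d$. Consider the integer program

$$b^\star=\min\Big\{b=1+\sum_{k\in\mathcal D}d_k\ :\ d_k\in\mathbb Z_{\ge0},\ \ \phi(b,d_k)+b\,p_kI_k\ge1\ \text{ for all }k\in\mathcal D\Big\}.\tag{2}$$

Here $d_k$ represents the total number of recommendations of arm $k$. For suboptimal arms, put

$$\mu_k(b)=\begin{cases}b\,p_k,&k\in\mathcal D,\\ b\,p_k\vee I_k^{-1},&k\in\mathcal T,\end{cases}\qquad\text{and}\qquad\Gamma_\nu(b)=\sum_{k:\Delta_k>0}\Delta_k\,\mu_k(b).$$

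The function $\Gamma_\nu$ is nondecreasing and $\Delta^{\mathsf{own}}$-Lipschitz.

**Theorem 1.** *For every consistent policy, every instance, and every $\gamma\in(0,1)$, we have $\mathbb P\{\beta_{\lceil H^\gamma\rceil}\ge b^\star\}\to1$. Moreover,*

$$\liminf_{H\to\infty}\frac{\mathsf{Reg}_H(\pi,\nu)}{\log H}\ge\Gamma_\nu(b^\star).$$

The program has a closed form when the implementer chooses only arms that she trusts. Define

$$D_m=\begin{cases}2m,&m\le3,\\2m-1,&m\ge4,\end{cases}\qquad B_m=1+mD_m .$$

**Proposition 1.** *For $m\ge1$, $D_m$ is the least integer $d\ge0$ with $\phi(1+md,d)\ge1$, and the inequality is strict at $d=D_m$. Every instance has $b^\star\le B_m$, with equality if $p$ is supported on $\mathcal T$.*

### 3.2 Trust-aware KL-UCB algorithm

The algorithm estimates $\beta_h$ on an interval by

$$\widehat\beta(u,v)=\frac{\#\{u\le h<v:\chi_h=0\}}{\lambda(u,v)} .$$

An *$\ell$-window* starting at $u$ is $[u,v)$, where $v$ is least such that $\lambda(u,v)\ge\ell$. Thus $v\le2ue^\ell$. We write $N(k)$ for the current recommendation count and $b(A)=1+\sum_{k\notin A}N(k)$. This would be the value of $\beta_h$ if $A$ were the trust set.

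A *free round on $A$* recommends an arm in $A$ with the largest KL-UCB index

$$\max\{q\in[\widehat r,1]:M\,\mathrm{kl}(\widehat r,q)\le f(h)\},\qquad f(h)=\log(1+h\log^2h).$$

Here $M$ and $\widehat r$ are the number and mean of the arm's observed rewards, including those from refusals. The index is $1$ if $M=0$.

**Tests.** We use three subroutines.

- $\mathsf{Density}(G,s)$ takes a list $G$ of arms whose length divides $s$. Starting at the current round $u$, cycle through $G$ for $2s$ rounds. Return
$$s^{-2}\sum_{h=u}^{u+s-1}\big[(h+s+1)\chi_{h+s}-(h+1)\chi_h\big].$$
- $\mathsf{Scan}(A,S,w,\ell)$ treats each $k\in S$ in turn. Play an $\ell$-window of free rounds on $A$, recommend $k$ exactly $w$ times, and play another such window. Return the arms for which the second value of $\widehat\beta$ minus the first is less than $w/2$.
- $\mathsf{Watch}(A,\theta,w,\ell)$ sets $b=b(A)$ and recommends each arm in $A$ a further $4(b+w)$ times. From the next round $U$, play free rounds on $A$. Checkpoint $j\ge1$ is the least $v_j$ with $\lambda(U,v_j)\ge j\ell$. Stop there with a *high alarm* if $\widehat\beta(U,v_j)>2(b+w)$, or with a *low alarm* if $\widehat\beta(U,v_j)<\theta$.

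**Recovery.** The next two routines never return. In each, $u$ is the round of the call. The integer $C_1$ is a large absolute constant.

- $\mathsf{Retest}(A)$ sets $w=b(A)+\lceil\log^2u\rceil$ and adds $\mathsf{Scan}(A,[K]\setminus A,w,1)$ to $A$.
- $\mathsf{Reset}$ sets $w=C_1K^3u$ and $A=\{k:\mathsf{Density}((k),w)>1/2\}$. If this set is empty, it takes $A=\{1\}$.

Both then run $\mathsf{Watch}(A,b(A)-w/2,w,1)$ and call $\mathsf{Reset}$ after any alarm.

---

**Algorithm 1: Trust-aware KL-UCB.** Input: a first arm $a_0$ and integers $x\ge10$, $\ell\ge1$.

*Stage 1: finding one trusted arm.*

1. Recommend $a_0$ for $x$ rounds. If at least half are followed, set $a=a_0$ and skip step 2.
2. Put $J=\lceil\log_2K\rceil$ and $s=C_1J^42^Jx$. Form a list of length $2^J$ containing every arm. Repeat $J$ times: split the list in half, run $\mathsf{Density}(\cdot,s)$ on both halves, and keep the half with the larger output. Let $a$ be the remaining arm.
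3. From the current round $u$, recommend $a$. After each interval $[2^ju,2^{j+1}u)$ with $j\ge2$, call $\mathsf{Reset}$ if more than half of it was refused. Otherwise, go to Stage 2 if $2^{j+1}u\ge e^\ell$.

*Stage 2: trust set identification.*

4. Set $S=\mathsf{Scan}(\{a\},[K]\setminus\{a\},1,\ell)$.
5. If $\mathsf{Scan}(\{a\},S,\ell,\ell)\ne S$, call $\mathsf{Retest}(\{a\})$. Otherwise set $A=S\cup\{a\}$.

*Stage 3: monitored exploration and exploitation.*

6. If $A=[K]$, set $\theta=0$. Otherwise let $d\ge1$ be the least integer with $\phi(b,d)>1$, where $b=1+\sum_{k\notin A}(N(k)\vee d)$. Recommend each $k\notin A$ until $N(k)\ge d$. Define $\theta<b$ by
$$\theta\log\frac b{b-d}-d=\frac{1+\phi(b,d)}2 .$$
7. Run $\mathsf{Watch}(A,\theta,\ell,\ell)$. Call $\mathsf{Retest}(A)$ after a low alarm and $\mathsf{Reset}$ after a high alarm.

---

### 3.3 Asymptotically optimal regret

**Theorem 2.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, there are $x,\ell$ depending only on $(K,\varepsilon)$ such that the following holds. On every instance, Algorithm 1 with a possibly random first arm $a_0$ satisfies*

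$$\mathbb E(\beta_\infty-B_m)_+\le\delta:=\varepsilon+CK\log^6(2K/\varepsilon)\,\mathbb P\{a_0\notin\mathcal T\},$$

$$\limsup_{H\to\infty}\frac{\mathsf{Reg}_H(\pi,\nu)}{\log H}\le\Gamma_\nu(B_m)+\Delta^{\mathsf{own}}\delta .$$

The lower bound is exact for arbitrary own policies as well.

**Theorem 3.** *For every instance $\nu$, there is a policy $\pi^\nu$, consistent on the whole class, such that $\mathsf{Reg}_H(\pi^\nu,\nu)/\log H\to\Gamma_\nu(b^\star)$.*

The dependence of this policy on $\nu$ cannot be removed.

**Theorem 4.** *Suppose that $\Delta^{\mathsf{own}}>0$ and that some $k\in\mathcal D$ has $p_k<1$. Then every logarithmic policy satisfies*

$$\liminf_{H\to\infty}\frac{\mathsf{Reg}_H(\pi,\nu)}{\log H}>\Gamma_\nu(b^\star).$$

*In particular, no policy attains the optimal constant on all instances.*

Three consequences follow when $p$ is supported on $\mathcal T$.

*(1) An explicit constant.* For $m\ge4$, the optimal coefficient of $\log H$ is

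$$\sum_{k\in\mathcal T:\,\Delta_k>0}\Delta_k\max\Big\{\frac1{\mathrm{kl}(r(k),r^\star)},\ (2m^2-m+1)\,p_k\Big\}.$$

*(2) Distrust can raise or lower regret.* The means of the distrusted arms do not appear in this formula. Assumption 1 lets the policy-maker exclude those arms through refusals, however small their gaps. The price grows quadratically in their number.

*(3) Adaptivity.* We have $\Gamma_\nu(B_m)\ge\Delta^{\mathsf{own}}B_m$. Algorithm 1 is therefore within a factor $1+\varepsilon$ of optimal whenever $a_0$ is trusted. With a uniformly random $a_0$ and $m\ge1$, the factor is $1+\varepsilon+O(\log^6(2K/\varepsilon)/m)$.

*Remark 2.* These results are asymptotic in $H$ for a fixed instance. Stage 2 can last exponentially long in $K$, and we claim no improvement at short horizons. When $p$ puts mass on $\mathcal D$, the constant $\Gamma_\nu(B_m)$ may exceed the optimum $\Gamma_\nu(b^\star)$.

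## 4 Analysis

While $\beta_h=b$, refusals behave like a Poisson process of rate $b$ on the time scale $\log h$. The next lemma gives the bounds we need.

**Lemma 1.** *Condition on the history before a round $u$, let $v>u$ be determined by it, and put $\lambda=\lambda(u,v)$ and $\widehat\beta=\widehat\beta(u,v)$.*

*(a) If $\beta_h\le b-d$ on $[u,v)$, where $0\le d<b$, then $\mathbb P\{\widehat\beta\ge y\}\le\exp\big(-\lambda[y\log\frac b{b-d}-d]\big)$.*

*(b) Let $b,z\in[0,\bar b]$. If $\beta_h\le b$ on $[u,v)$, then $\mathbb P\{\widehat\beta\ge b+z\}\le e^{-\lambda z^2/(3\bar b)}$. If $\beta_h\ge b$ there, the same bound holds for $\mathbb P\{\widehat\beta\le b-z\}$.*

*Proof.* Given the past, $\mathbb E e^{s(1-\chi_h)}\le\exp((e^s-1)\beta_h/(h+1))$. Multiply over $h$ and apply Markov's inequality. Taking $e^s=b/(b-d)$ gives (a). Optimizing over $s$ gives the Poisson tail exponents, which are at least $\lambda z^2/(2b+2z/3)$. This gives (b). ∎

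### 4.1 Regret lower bound

For each $k\in\mathcal D$, a consistent policy must reject the alternative in which $k$ is trusted and optimal. That alternative has refusal rate $b-d_k$. Per unit of $\log h$, compliance supplies information $\phi(b,d_k)$ and the implementer's own pulls supply $bp_kI_k$. Consistency requires about $\log n$ units of information by every round $n=H^\gamma$, which gives the constraints in (2).

The counts $d_k$ are random and change with time. We handle this by showing that, if their sum is too small, they are constant over almost all of the logarithmic time before one of finitely many deadlines.

### 4.2 Regret upper bound

Once one trusted arm is known, the policy-maker can wait without changing $\beta_h$. A single recommendation followed by a long wait then reveals whether an arm is trusted.

Errors still have positive probability. If a trusted arm is wrongly excluded, step 6 ensures that the error survives to round $h$ with probability $O(h^{-1-\eta})$ for some $\eta>0$. This tail is summable, so the expected delay is finite. A false low alarm at round $h$ causes only $O(\log^2h)$ further distrusted recommendations in expectation, so even a slowly decaying false-alarm probability is affordable.

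## 5 Numerical illustration

We evaluate the formulas and report no simulation.

| $m$ | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| Recommendations per distrusted arm, $D_m$ | 2 | 4 | 6 | 7 | 9 | 15 |
| Refusals per unit of $\log H$, $B_m$ | 3 | 9 | 19 | 29 | 46 | 121 |

The experiment of Cai and Zhang uses $K=10$, $r(k)=k/20$, $\mathcal T=\{9,10\}$, and $p$ uniform on $\mathcal T$. With Bernoulli rewards, the optimal regret is about $9.98\log H$, compared with $27.4\log H$ for the classical bandit with the same means. Each distrusted arm needs $15$ recommendations. Their algorithm, as stated, prescribes $60{,}000\log H$.

## 6 Discussion

We have determined the optimal logarithmic regret of the trust-aware MAB and shown that bounded exploration of distrusted arms suffices. Three questions remain open:

- What is the exact trade-off between instances that Theorem 4 forces?
- How closely can one policy approach $\Gamma_\nu(b^\star)$ when $p$ puts mass on distrusted arms?
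- Can a nearly optimal constant be combined with lower-order terms polynomial in $K$?

## Appendix A: Proofs of Theorem 1 and Proposition 1

In all appendices, $L=\log H$. We realize the process from independent uniform variables $\xi_h$, own choices $a_h^{\mathsf{own}}\sim p$, and an i.i.d. sequence of rewards for each arm. Round $h$ is a refusal when $\xi_h\le\beta_h/(h+1)$. The mean of the first $s$ rewards of arm $k$ is $\widehat r_s(k)$. Quantities belonging to an alternative instance $\nu'$ carry a prime.

### A.1 Proof of Theorem 1

**Step 1: distrusted recommendations.** We may assume $b^\star>1$. There are finitely many vectors $d\in\mathbb Z_{\ge0}^{\mathcal D}$ with $b=1+\sum_kd_k<b^\star$, and each violates (2). By continuity, there are $\kappa>0$ and $g\in(0,1-r^\star)$ such that each of these vectors has an arm $k\in\mathcal D$ with

$$\phi(b,d_k)+b\,p_kI'_k\le1-3\kappa,\qquad I'_k:=\mathrm{kl}(r(k),r^\star+g).\tag{3}$$

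Let $R\ge1$ bound the left side of (3) over all these vectors and all $k\in\mathcal D$. Put $\eta=\kappa/R$ and $n_j=\lceil H^{\gamma\eta^j}\rceil$ for $0\le j\le b^\star$.

If $\beta_{n_0}<b^\star$, then $\beta_{n_{j+1}}=\beta_{n_j}$ for some $j<b^\star$. It therefore suffices to show, for each fixed $j$ and $d$, that

$$E=\{(N_h(i))_{i\in\mathcal D}=d\ \text{ for all }n_{j+1}\le h\le n_j\}$$

has probability tending to zero.

Choose $k$ as in (3). Obtain $\nu'$ by adding $k$ to the trust set and raising its mean to $r^\star+g$. This is a valid instance, and $\beta'_h=\beta_h-N_h(k)\ge1$.

Let $X_h$ be the log-likelihood ratio of $\nu$ to $\nu'$ in round $h$. On $\{\beta_h<b^\star\}$, its compliance term is $\log(\beta_h/\beta'_h)$ after a refusal and $-N_h(k)/(h+1)+O(h^{-2})$ otherwise. Its reward term is bounded and vanishes unless $k$ is pulled. Given the past and the recommendation, $X_h$ therefore has mean

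$$\frac{\phi(\beta_h,N_h(k))+\beta_hp_kI'_k}{h+1}+O\big(h^{-2}+\mathbb 1\{a_h^{\mathsf{pm}}=k\}\big)$$

and second moment $O(h^{-1}+\mathbb 1\{a_h^{\mathsf{pm}}=k\})$.

Arm $k$ is recommended fewer than $b^\star$ times while $\beta_h<b^\star$. Hence the martingale part of $\sum_{h<n_j}X_h\mathbb 1\{\beta_h<b^\star\}$ has variance $O(\log n_j)$. On $E$, this sum is the full log-likelihood ratio, and its conditional means add up to at most

$$(1-3\kappa)\log n_j+R\log n_{j+1}+O(1)=(1-2\kappa)\log n_j+O(1).$$

Chebyshev's inequality and a change of measure give

$$\mathbb P_\nu(E)\le o(1)+n_j^{1-\kappa}\,\mathbb P_{\nu'}(E).$$

On $E$, we have $\sum_{h<n_j}t'_h\mathbb 1\{a_h^{\mathsf{pm}}\ne k\}\ge n_j/2$ for large $H$. Thus $\mathsf{Reg}_H(\pi,\nu')\ge g\,n_j\mathbb P_{\nu'}(E)/2$. Since $n_j$ grows as a fixed positive power of $H$, consistency gives $\mathbb P_\nu(E)\to0$. This proves the first assertion.

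**Step 2: own pulls.** On $\{\beta_{n_0}\ge b^\star\}$, every arm satisfies

$$M_{H+1}(k)\ge\sum_{h=n_0}^H\mathbb 1\Big\{\xi_h\le\frac{b^\star}{h+1},\ a_h^{\mathsf{own}}=k\Big\}.$$

The summands are independent. Their sum divided by $L$ tends in probability to $(1-\gamma)b^\star p_k$.

**Step 3: trusted arms.** This step is the argument of Lai and Robbins. Fix a suboptimal $k\in\mathcal T$, and let $\nu'$ differ from $\nu$ only in having $r'(k)=r^\star+g$. The log-likelihood ratio is the sum of the first $M_{H+1}(k)$ terms of an i.i.d. sequence with mean $I'_k$.

Put $E=\{M_{H+1}(k)\le(1-\gamma)L/I'_k\}$. By the strong law, with probability $1-o(1)$ all partial sums up to that index are at most $(1-\gamma/2)L$. Therefore

$$\mathbb P_\nu(E)\le o(1)+H^{1-\gamma/2}\cdot\frac{2\,\mathsf{Reg}_H(\pi,\nu')}{gH}\to0 .$$

Since $\gamma$ and $g$ can be arbitrarily small, Steps 2 and 3 show that

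$$\mathbb P\{M_{H+1}(k)\ge(\mu_k(b^\star)-z)L\}\to1\quad\text{for every suboptimal }k\text{ and }z>0.\tag{4}$$

Taking expectations and summing proves the theorem. ∎

### A.2 Proof of Proposition 1

We have $\phi(b,d)=d\sum_{j\ge1}(d/b)^j/(j+1)$. Thus $\phi$ decreases in $b$, and $\Phi(d):=\phi(1+md,d)$ increases in $d$. Since $\frac12(\frac23)^{j-1}\le\frac1{j+1}\le\frac12$, with strict inequalities for $j\ge3$,

$$\frac{3d^2}{6b-4d}<\phi(b,d)<\frac{d^2}{2(b-d)}\qquad(0<d<b).\tag{5}$$

The upper bound gives $\Phi(2m-2)<1$ for $m\ge2$, and $\Phi(0)=0$. The lower bound gives

$$\Phi(2m)>\frac{12m^2}{12m^2-8m+6}>1,\qquad\Phi(2m-1)>\frac{12m^2-12m+3}{12m^2-14m+10}.$$

The last fraction exceeds $1$ when $m\ge4$. For $m=1,2,3$, the values of $\Phi(2m-1)$ are

$$2\log2-1<0.39,\qquad7\log\tfrac74-3<0.92,\qquad16\log\tfrac{16}{11}-5<0.996 .$$

This identifies $D_m$. The vector $d_k\equiv D_m$ is feasible in (2), so $b^\star\le B_m$.

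Now suppose that $p$ is supported on $\mathcal T$. Let $d$ be feasible, with smallest entry $\underline d$. Then $\Phi(\underline d)\ge\phi(b,\underline d)\ge1$, so $\underline d\ge D_m$ and $b\ge B_m$. If $m=0$, then $b^\star=1=B_0$. ∎

## Appendix B: Proof of Theorem 2

We bound the probability of an outcome at a checkpoint using the run in which earlier alarms are ignored. This can only overestimate it. Let $\zeta$ be the first free round of a $\mathsf{Watch}$ that never stops, with $\zeta=\infty$ if there is none.

### B.1 The tests

Let $\rho(G)$ be the fraction of entries of $G$ that are trusted. During $\mathsf{Density}(G,s)$, the $\chi_h$ are conditionally independent and $\mathbb E[(h+1)\chi_h]=\alpha_h$. For $u\le h<u+s$, we have $\alpha_{h+s}-\alpha_h=s\rho(G)$. The output is therefore unbiased for $\rho(G)$.

Consider $\mathsf{Scan}(A,S,w,\ell)$ with $A\subseteq\mathcal T$, and suppose that $w\le\bar b$ and $\beta_h\le\bar b$ throughout. Then $\beta_h$ is constant in each window and rises by $w\mathbb 1\{k\in\mathcal D\}$ between the two windows for $k$. Lemma 1(b) with $z=w/4$ gives

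$$\mathbb P\{\text{output}\ne S\cap\mathcal T\}\le4K\exp\big(-\ell w^2/(48\bar b)\big).\tag{6}$$

In the free rounds of $\mathsf{Watch}(A,\theta,w,\ell)$, we have $\beta_h\le b$ if $A\subseteq\mathcal T$, and $\beta_h\ge4(b+w)$ otherwise. Lemma 1(b) gives

$$\begin{aligned}\mathbb P\{\text{high alarm at }v_j\}&\le e^{-j\ell w/3}&&\text{if }A\subseteq\mathcal T,\\ \mathbb P\{\text{no alarm at }v_j\}&\le e^{-j\ell w/3}&&\text{if }A\not\subseteq\mathcal T.\end{aligned}\tag{7}$$

### B.2 Recovery

**Lemma 2.** *Condition on the history at a call in round $u$. For $\mathsf{Retest}$, assume that $u$ is sufficiently large in terms of $K$. Almost surely there is a final $\mathsf{Watch}$, and its set is $\mathcal T$. Moreover:*

*(a) After $\mathsf{Reset}$, $\mathbb E\zeta\le CK^5u$.*

*(b) After $\mathsf{Retest}(A)$, $\mathbb E\zeta\le C_Ku$.*

*(c) Suppose in (b) that $A\subseteq\mathcal T$. The expected number of rounds from $u$ on that are not free rounds on a set between $A$ and $\mathcal T$ is at most $C_K(b(A)+\log^2u)$. A bound of the same form holds for $\mathbb E\beta_\infty$.*

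*Proof.* In both routines, $\mathsf{Watch}$ is called with $w\ge72K$ and $b\le3Kw$. Every arm outside its set $A'$ has been recommended at least $w$ times. Thus $\beta_h=b$ if $A'=\mathcal T$, and $\beta_h\le b-w$ if $A'\subsetneq\mathcal T$.

Apply (7) and Lemma 1(b) with $z=w/2$. At checkpoint $j$, an alarm when $A'=\mathcal T$, or no alarm when $A'\ne\mathcal T$, has probability at most $2e^{-jw/(36K)}$. Since $v_j\le2Ue^j$, the alarm time $\sigma$ satisfies

$$\mathbb E[\sigma\mathbb 1\{\sigma<\infty\}]\le CUe^{-w/(72K)}\ \text{ if }A'=\mathcal T,\qquad\mathbb E\sigma\le CU\ \text{ otherwise}.\tag{8}$$

(a) Each call of $\mathsf{Density}$ sums $2w$ independent terms with ranges at most $3K/w$. Hoeffding's inequality gives $\mathbb P\{A'\ne\mathcal T\}\le2Ke^{-w/(36K^2)}$. Also $U\le20K^2w$. Because $w\ge C_1K^3$, (8) yields

$$\mathbb E[\sigma\mathbb 1\{\sigma<\infty\}]\le CK^3we^{-cw/K^2}\le1/2$$

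for large $C_1$. Let $u_1=u,u_2,\dots$ be the successive call times, set to zero when there is no further call. Then $\mathbb Eu_{i+1}\le\mathbb Eu_i/2$. There are thus finitely many calls almost surely, and $\mathbb E\zeta\le20C_1K^5\sum_i\mathbb Eu_i\le CK^5u$. By (8), the last set is $\mathcal T$.

(b) We have $w\le2u$, and the scan has at most $2K$ windows. Hence $U\le C_Ku$. Apply (8) and (a).

(c) At most $17K^2w$ rounds between $u$ and $U$ are not free, and the free ones are on $A$. Later rounds are counted only if the scan errs or an alarm occurs, and then there are at most $\zeta$ of them. By (6), (8), and (a), their expected number is at most $C_Kue^{-cw/K}$. This is at most $C_K$ because $w\ge\log^2u$. Finally, $\beta_u\le b(A)$, and $\beta_h$ can rise only in the counted rounds. ∎

### B.3 From trust to regret

Fix an optimal arm $k^\star\in\mathcal T$. Call a round *regular* if it is a free round on a set $A$ with $k^\star\in A\subseteq\mathcal T$.

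**Lemma 3.** *Suppose that the indices use only rewards received from a stopping time $u$ on. Let $Z$ count the rounds from $u$ on that are not regular. Given the history at $u$, the subsequent regret up to $H\ge2$ is at most $C_\nu L\,\mathbb E[Z+\beta_\infty]$. If $u=1$, the policy does not depend on $H$, and $\mathbb EZ<\infty$, then*

$$\limsup_{H\to\infty}\mathsf{Reg}_H/L\le\mathbb E\,\Gamma_\nu(\beta_\infty).$$

*Proof.* The index estimate follows Lattimore and Szepesvári (2020, Chapter 10). Fix a suboptimal $k\in\mathcal T$ and $\gamma\in(0,\Delta_k/2)$. Put $\tilde I=\mathrm{kl}(r(k)+\gamma,r^\star-\gamma)$.

Let $Y$ count the rounds in which the index of $k^\star$ is below $r^\star-\gamma$. For $y\le r^\star-\gamma$, we have $\mathrm{kl}(y,r^\star)\ge\mathrm{kl}(y,r^\star-\gamma)+2\gamma^2$. Chernoff's bound and a union bound over the sample size give

$$\mathbb EY\le\sum_{h\ge1}\sum_{s\ge1}e^{-f(h)-2s\gamma^2}<\infty .$$

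Counting rewards from round $u$, let $s^\dagger$ be the last $s$ with $\widehat r_s(k)>r(k)+\gamma$, or zero if there is none. Hoeffding's inequality gives $\mathbb Es^\dagger\le C_\gamma$.

Let $h_0\le H$ be the last regular round, not counted by $Y$, in which $k$ is recommended. Take $h_0=u$ if there is none. At that time, arm $k$ has at most $s^\dagger+f(h_0)/\tilde I$ samples. From then on it is recommended at most $1+Y+Z$ times.

Let $Q$ be the martingale obtained by centering the count of own pulls of $k$. The number of own pulls in $[h_0,H]$ is at most $p_k\beta_\infty\log\frac{H+1}{h_0}+2\max_{h\le H}|Q_h|$. Doob's inequality gives $\mathbb E\max_{h\le H}|Q_h|\le2\sqrt{\mathbb E[\beta_\infty]\log(H+1)}$.

Since $f(h_0)\le\log h_0+\log(1+L^2)$, the number of pulls of $k$ is at most

$$\big(\tilde I^{-1}\vee p_k\beta_\infty\big)\log(H+1)+\tilde I^{-1}\log(1+L^2)+s^\dagger+1+Y+Z+2\max_{h\le H}|Q_h| .$$

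An arm $k\in\mathcal D$ has at most $\mathbb EZ+p_k\mathbb E[\beta_\infty]\log(H+1)$ expected pulls. Taking expectations proves the first claim. For the second, note that $\beta_\infty\le1+Z$, and let $H\to\infty$ and then $\gamma\to0$. ∎

### B.4 Stage 1

Steps 1 and 2 last at most $\tau=x+4Js\le CKx\log^5(2K)$ rounds. In step 1, the expected number of refusals of a trusted arm, or acceptances of a distrusted arm, is at most $\log(x+1)\le x/4$. By Hoeffding's inequality, the test errs with probability at most $e^{-x/8}$.

In step 2, let $\rho_j$ be the trusted fraction of the list after $j$ splits, so $\rho_0\ge2^{-J}$. Call the next split *accurate* if both outputs are within $\rho_j/(4J)$ of their means. An accurate split gives $\rho_{j+1}\ge(1-\frac1{2J})\rho_j$.

Suppose that the first $j$ splits are accurate. Then $\rho_i\le2\rho_j$ for all $i\le j$, and $s\rho_j\ge C_1J^4x/2$. During the next split,

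$$h+1\le5Js,\qquad\alpha_h\le1+x+4s\sum_{i\le j}\rho_i\le9Js\rho_j .$$

Each output thus has variance at most $90J^2\rho_j/s$ and summands bounded by $5J/s$. By Bernstein's inequality, the split is inaccurate with probability at most $4e^{-cs\rho_j/J^4}\le4e^{-x}$. If every split is accurate, then $\rho_J>0$ and $a$ is trusted. Therefore

$$\mathbb P\{a\notin\mathcal T\}\le e^{-x/8}+4Je^{-x}.$$

In step 3, for $h\ge4u$, we have $t_h\ge3/4$ if $a\in\mathcal T$ and $t_h\le1/4$ otherwise. Test $j$ errs with probability at most $e^{-2^ju/8}$. Let $\sigma$ be the time of a reset in this step, or zero if there is none. Summing over $j$ gives $\mathbb E[\sigma\mid a\in\mathcal T]\le Ce^{-x/4}$ and $\mathbb E[\sigma\mid a\notin\mathcal T]\le C\tau$. By Lemma 2(a),

$$\mathbb E[\zeta\,\mathbb 1\{\text{reset in Stage 1}\}]\le CK^6\tau e^{-x/8}.\tag{9}$$

A distrusted $a$ reaches Stage 2 with probability at most $\exp(-e^\ell/16)$.

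### B.5 Stages 2 and 3

Fix $K,x$ and let $\ell\to\infty$. The constants $\tilde c,\tilde C$ may depend on $K,x$, but not on $\ell$ or the instance. Let $Z$ count all rounds that are not regular. Whenever the final $\mathsf{Watch}$ has set $\mathcal T$, we have $\beta_\infty\le1+Z\le\zeta$.

**The value of $b$.** Suppose that $n\ge1$ arms lie outside $A$ and have $V$ recommendations in total before step 6. By (5), $\phi(b,d)>d^2/(2b)$, and $b\le1+V+nd$. Hence $d=\lceil n+\sqrt{n^2+2+2V}\rceil$ satisfies the condition in step 6. The least valid $d$ therefore gives

$$b\le2n^2+n+2+2V.\tag{10}$$

Arms outside $A$ are not recommended in step 5, so $V\le\tau+K$. Consequently $(b,d,\theta)$ ranges over a finite set independent of $\ell$. In particular, $b\le\tilde C$, $b-\theta\ge\tilde c$, and $(1+\phi(b,d))/2\ge1+\tilde c$.

**Times and errors.** Stage 2 ends, and the free rounds of step 7 begin, by round $e^{\tilde C\ell}$. The checkpoints satisfy $v_j\le e^{(\tilde C+j)\ell}$. If $a\in\mathcal T$, then $\beta_h\le\tilde C$ in step 4 and $\beta_h\le\tilde C\ell$ in step 5. By (6), the two scans err with probabilities at most $\tilde Ce^{-\tilde c\ell}$ and $\tilde Ce^{-\tilde c\ell^2}$, respectively.

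Suppose that step 7 is reached with $A\subseteq\mathcal T$. By (7) and Lemma 2(a), high alarms contribute at most $\tilde C\sum_jv_je^{-j\ell^2/3}=o(1)$ to $\mathbb E\zeta$. By Lemma 2(c), after a low alarm at $v_j$, the conditional mean of $\beta_\infty$ is at most $\tilde Cj^2\ell^2$.

There are four cases when $a\in\mathcal T$.

1. *Step 5 calls $\mathsf{Retest}$.* One of the scans must have erred. By Lemma 2, conditionally, $\mathbb E\beta_\infty\le\tilde C\ell^2$ and $\mathbb E\zeta\le e^{\tilde C\ell}$. The contribution to $\mathbb E\beta_\infty$ is at most $\tilde C\ell^2e^{-\tilde c\ell}=o(1)$.

2. *$A\not\subseteq\mathcal T$.* The second scan must have erred. By (7) and Lemma 2(a,b), the conditional mean of $\zeta$ is at most $e^{\tilde C\ell}$. The contribution is at most $\tilde Ce^{\tilde C\ell-\tilde c\ell^2}=o(1)$.

3. *$A\subsetneq\mathcal T$.* The first scan must have erred, and $\beta_h\le b-d$ during the watch. By Lemma 1(a) and the definition of $\theta$, checkpoint $j$ is passed with probability at most $e^{-(1+\tilde c)j\ell}$. Since $\sum_jv_{j+1}e^{-(1+\tilde c)j\ell}\le e^{\tilde C\ell}$, the alarm time and $\zeta$ have finite means. The conditional mean of $\beta_\infty$ is at most $\tilde C\ell^2$, so the contribution is again $o(1)$.

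4. *$A=\mathcal T$.* By Lemma 1(b), a low alarm at $v_j$ has probability at most $e^{-\tilde cj\ell}$. Without an alarm, $\beta_\infty=b$. Thus, conditionally,
$$\mathbb E[\beta_\infty-b]\le o(1)+\tilde C\sum_jj^2\ell^2e^{-\tilde cj\ell}=o(1).$$
The same sum and Lemma 2(c) show that $Z$ has finite mean in this case.

In case 4, if step 2 was skipped, each distrusted arm has exactly one recommendation before step 6. Proposition 1 then gives $b=B_m$. If step 2 was used, (10) gives $b\le B_m+C\tau$. For $m=0$, we have $b=1$ in either event.

If a distrusted $a$ reaches Stage 2, then either $\mathsf{Retest}$ is called or $A\not\subseteq\mathcal T$. As above, the conditional mean of $\zeta$ is at most $e^{\tilde C\ell}$. The contribution is at most $e^{\tilde C\ell}\exp(-e^\ell/16)=o(1)$.

**Combining the stages.** Step 2 is used with probability at most $\mathbb P\{a_0\notin\mathcal T\}+e^{-x/8}$. Together with (9), the cases above give $\mathbb EZ<\infty$ and

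$$\mathbb E(\beta_\infty-B_m)_+\le C\tau\,\mathbb P\{a_0\notin\mathcal T\}+CK^6\tau e^{-x/8}+o(1).$$

Choose $x=\lceil C\log(2K/\varepsilon)\rceil$ so that the second term is at most $\varepsilon/2$. Then choose $\ell$ so that the last term is at most $\varepsilon/2$. Since $\tau\le CK\log^6(2K/\varepsilon)$, the first claim follows. Lemma 3 and the Lipschitz property of $\Gamma_\nu$ give the second. ∎

## Appendix C: Proof of Theorem 3

**The policy.** Fix a solution $(d_k)$ of (2), write $b=b^\star$, and fix an optimal $k^\star\in\mathcal T$. It suffices to define the policy for large $H$. Put $\eta=L^{-1/8}$ and

$$n_k=\begin{cases}0,&k\in\mathcal D,\\ \lceil L^2\rceil,&k\in\mathcal T,\ \Delta_k=0,\\ \lceil(I_k^{-1}-bp_k)_+L+\sqrt L\rceil,&k\in\mathcal T,\ \Delta_k>0.\end{cases}$$

Also put $s_k(v)=\lfloor(1-\eta)(n_k+bp_k\log v)\rfloor$.

First recommend $k^\star$ for $n_{k^\star}$ rounds, and call $\mathsf{Reset}$ if more than half are refused. Otherwise, recommend every other $k\in\mathcal T$ exactly $n_k$ times and every $k\in\mathcal D$ exactly $d_k$ times. From the next round $u=O(L^2)$, recommend $k^\star$. At every power of two $v\in[e^{\sqrt L},H]$, check that

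- (i) $|\widehat\beta(u,v)-b|\le\eta$;
- (ii) $M_v(k)\ge s_k(v)$ and $|\widehat r_{s_k(v)}(k)-r(k)|\le\eta$ for every $k$ with $s_k(v)>0$.

At the first failed check, at time $\sigma$, call $\mathsf{Retest}(\{k^\star\})$. Indices use only the rewards received after recovery begins.

On any instance, the initial majority test misclassifies $k^\star$ with probability at most $e^{-L^2/8}$. This contributes $o(1)$ to the regret, so we ignore it. We evaluate (i) and (ii) in the run that never enters recovery, whose recommendations are deterministic.

**Regret under $\nu$.** Here $\beta_h=b$ for $h\ge u$, and $\lambda(u,v)=\log v-O(\log L)$. The count $M_v(k)$ is a sum of independent Bernoulli variables with mean at least $n_k+bp_k\log v-O(\log L)$. Every positive $s_k(v)$ is at least $c_\nu\sqrt L$.

By Lemma 1(b) and the Chernoff and Hoeffding bounds, each check fails with probability at most $C_\nu\exp(-c_\nu L^{1/4})$. There are $O(L)$ checks. Since $b(\{k^\star\})=O(L^2)$, Lemmas 2(c) and 3 bound the regret after a failure by $O(L^3)$. Failures therefore contribute $o(1)$.

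The remaining regret is at most

$$\sum_{k\in\mathcal T}\Delta_kn_k+b+b\,\Delta^{\mathsf{own}}\log(H+1)=\Gamma_\nu(b)L+o(L).$$

**Consistency.** Fix any instance $\nu'$. If $k^\star\notin\mathcal T'$, Lemmas 2(a) and 3 give regret $O(L^3)$. If $k^\star$ is trusted and optimal in $\nu'$, the regret before $\sigma$ is at most $u+u\log(H+1)$. The regret after $\sigma$ is $O(L^3)$ by Lemmas 2(c) and 3.

Suppose now that $k^\star$ is trusted and suboptimal in $\nu'$. Lemmas 2(b) and 3 bound the regret by $O(L)\,\mathbb E_{\nu'}[\sigma\wedge H]$. We claim that, uniformly over the check times,

$$\mathbb P_{\nu'}\{\text{the check at }v\text{ passes}\}\le v^{-1+o(1)}.\tag{11}$$

Summing over powers of two then gives $\mathbb E_{\nu'}[\sigma\wedge H]\le2e^{\sqrt L}+\sum_v2v\cdot v^{-1+o(1)}=H^{o(1)}$, as required.

Two cases of (11) are immediate. If some $j\in\mathcal T$ with $\Delta_j=0$ has $r'(j)\ne r^\star$, then (ii) passes with probability $e^{-\Omega(L^2)}$. If $\mathcal T\not\subseteq\mathcal T'$, then $\beta'_h\ge\sqrt L$ for $h\ge u$. By Lemma 1(b), (i) then passes with probability at most $e^{-\lambda(u,v)\sqrt L/12}\le1/v$.

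Otherwise, $\mathcal T\subseteq\mathcal T'$ and $r'(k^\star)=r^\star$. Assumption 1 for $\nu'$ provides an arm $k\in\mathcal T'$ with $r'(k)>r^\star$. For large $H$, we have $r(k)+\eta<r'(k)$ and $\mathrm{kl}(r(k)+\eta,r'(k))\ge I_k$. By Chernoff's bound, the condition on $\widehat r_{s_k(v)}(k)$ holds with probability at most $e^{-s_k(v)I_k}$.

- If $k\in\mathcal T$, then $\Delta_k>0$, and the choice of $n_k$ gives $s_k(v)I_k\ge(1-o(1))\log v$. This proves (11).
- If $k\in\mathcal D$, then $\beta'_h\le b-d_k$. By Lemma 1(a), (i) passes with probability at most $v^{-\phi(b,d_k)+o(1)}$. Compliance is independent of the reward sequences, so both conditions hold with probability at most $v^{-\phi(b,d_k)-bp_kI_k+o(1)}$. The constraint in (2) proves (11).

The policy is therefore consistent, and Theorem 1 supplies the matching lower bound. ∎

## Appendix D: Proof of Theorem 4

Choose $k\in\mathcal D$ with $p_k<1$. Let $\nu'$ have own policy $p$, trust set $\mathcal D$, and unique optimal arm $k$. Its own policy has a positive gap. Because $\pi$ is logarithmic, (1) gives a constant $R$ such that, for every fixed $n$, $\mathbb E_{\nu'}\beta'_n\le R$ for all large $H$.

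The two trust sets are complementary, so $\beta_n+\beta'_n=n+1$. By Markov's inequality, the event $G=\{\beta_n\ge n-2R\}$ has probability at least $1/2$ under $\nu'$.

The instances share $p$, and all their reward and compliance probabilities lie in $(0,1)$. The likelihood ratio of the first $n$ rounds is therefore bounded above and below, independently of $H$. Thus $\mathbb P_\nu(G)\ge q_n>0$ for all large $H$.

Choose an arm $j$ with $p_j\Delta_j>0$, and fix $n$ such that $p_j(n-2R)\ge\mu_j(b^\star)+1$. Counting own pulls from round $n$ on gives

$$\mathbb E_\nu[M_{H+1}(j)\mathbb 1_G]\ge\big(\mathbb P_\nu(G)(\mu_j(b^\star)+1)-o(1)\big)L .$$

By (4),

$$\mathbb E_\nu[M_{H+1}(j)\mathbb 1_{G^{\mathsf c}}]\ge\big(\mathbb P_\nu(G^{\mathsf c})\mu_j(b^\star)-o(1)\big)L .$$

Adding these bounds and applying (4) to the other arms yields

$$\liminf_{H\to\infty}\frac{\mathsf{Reg}_H(\pi,\nu)}{\log H}\ge\Gamma_\nu(b^\star)+q_n\Delta_j .$$

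A policy attaining the optimal constant on every instance would be logarithmic, so no such policy exists. ∎
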